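\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\SSD}{\operatorname{SSD}}
\newcommand{\IP}{\operatorname{IP}}
\newcommand{\srank}{\operatorname{rank}_{\pm}}
\newcommand{\SQ}{\operatorname{SQdim}}
\newcommand{\adeg}{\widetilde{\deg}}
\newcommand{\clip}{\operatorname{clip}}

\title{The Quantum Communication Complexity and Sign-Rank\\ of Subsequence Containment}
\author{Claude}
\date{Autonomous unpublished manuscript}

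\begin{document}
\maketitle

\begin{abstract}
Deciding whether a binary string of length $n$ contains a binary string of length $k$ as a subsequence is known to be as hard as set disjointness. Disjointness, however, has a quadratic quantum speedup, and it is easy for linear classifiers and for statistical queries. We ask whether subsequence containment shares these advantages, and show that it does not. For $n\ge 6k/5$, its quantum communication complexity is $\Omega(k/\log^{3/2}k)$, and its communication matrix contains inner product modulo two on $k^{1-o(1)}$ bits. Subsequence classifiers therefore have sign-rank and statistical query dimension $2^{k^{1-o(1)}}$, although their VC dimension is at most $k$. When $n$ is a large enough polynomial in $k$, each additional letter of the alphabet narrows the gap to the trivial upper bounds, and with $\log^2k$ letters our communication bounds are tight up to constant factors.
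\end{abstract}

\section{Introduction}

A string $y$ is a \emph{subsequence} of a string $x$, written $y\preceq x$, if deleting some letters of $x$ leaves $y$. DiCicco and Reichman \cite{DR} studied this relation from two sides. In their communication problem, Alice holds a \emph{text} $x\in\{0,1\}^n$ and Bob holds a \emph{pattern} $y\in\{0,1\}^k$. In their learning problem, texts are labelled by whether they contain an unknown pattern. For $n\ge 6k/5$, they proved that the randomized communication complexity and the VC dimension are both $\Theta(k)$. The two lower bounds come from a single reduction from set disjointness.

Disjointness is hard in these two senses, but it is easy in several others. On $k$ bits it has a quantum protocol of cost $O(\sqrt k)$ \cite{BCW,AA}. Its classifiers are conjunctions, so they are halfspaces in dimension $k+1$ and can be learned efficiently from statistical queries \cite{Kea}. This raises a question: \emph{is subsequence containment only as hard as disjointness?} In particular, does it admit a polynomial quantum speedup, or a feature map of dimension far below $2^k$ that makes every subsequence classifier linear?

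There is a reason to expect a square-root saving. Containment is decided by a greedy scan whose only memory is its position. To remember one of $w$ values, the scan must be in one of $w$ positions, and then the players no longer know which of their letters will be compared. The obvious remedy is to repeat each input bit about $w$ times. Moreover, the scan is monotone: if it starts further right, it cannot finish further left. So it cannot flip a stored bit. It can find the parity of $N$ bits by counting them, but this takes $w\approx N$ and strings of length about $N^2$.

We show that there is no such saving. Sending the whole pattern is optimal for quantum protocols up to a factor $O(\log^{3/2}k)$, even with shared entanglement. It is optimal up to a factor $k^{o(1)}$ even for protocols that need only succeed with probability above $1/2$. Accordingly, a linear representation of subsequence classifiers needs $2^{k^{1-o(1)}}$ features. The reduction of \cite{DR} gives $\Omega(\sqrt k)$ qubits, by \cite{Raz}, and $\Omega(k)$ features. For binary strings, we know of no earlier argument that gives more than order $\sqrt k$ in either communication model. We do not close the remaining gaps over any fixed alphabet, but we close them over alphabets of polylogarithmic size.

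The proofs rest on two ways of doing a hard computation on a counter with a small range. The first computes a parity recursively, using only addition, subtraction and rounding. The second borrows the binary tree mechanism from differential privacy. It produces a counter of range $O(\log^{3/2}N)$ whose output has approximate degree $\Omega(N)$ as a function of its $N$ increments.

\subsection{Definitions}

Logarithms are in base two, $\log^{(j)}$ is the $j$-fold iterated logarithm, and $[N]=\{1,\dots,N\}$.

\begin{definition}[Subsequence detection]
For an alphabet $\Sigma$, the function $\SSD^n_k:\Sigma^n\times\Sigma^k\to\{0,1\}$ takes the value $1$ on $(x,y)$ exactly when $y\preceq x$. Alice holds $x$ and Bob holds $y$.
\end{definition}

\begin{assumption}
The alphabet is $\{0,1\}$ unless another is specified. We write $m=\min\{k,n-k\}$, and in asymptotic statements $m$ is sufficiently large. If $n\ge 6k/5$, then $m\ge k/5$.
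\end{assumption}

\begin{definition}[Greedy scan]
The \emph{greedy scan} matches the letters of $y$ in order, each to its first occurrence in $x$ after the previous match. A prefix of $x$ contains $y$ if and only if the scan ends within that prefix.
\end{definition}

\subsubsection{Communication Complexity}

\begin{definition}[Complexity measures]
Let $f:\mathcal A\times\mathcal B\to\{0,1\}$. Then $Q(f)$ is the least number of qubits exchanged by a quantum protocol that computes $f$ with error at most $1/3$, given arbitrary prior entanglement. The \emph{unbounded-error complexity} $U(f)$ is the least cost of a classical private-coin protocol that is correct with probability greater than $1/2$ on every input. The \emph{sign-rank} $\srank(f)$ is the least rank of a real $\mathcal A\times\mathcal B$ matrix that is positive where $f=1$ and negative where $f=0$.
\end{definition}

\begin{definition}[Reduction]
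A problem $f$ \emph{reduces} to $\SSD^n_k$ if there are maps $a\mapsto x(a)\in\Sigma^n$ and $b\mapsto y(b)\in\Sigma^k$ with $f(a,b)=\SSD^n_k(x(a),y(b))$ for all $a,b$. In that case each of $Q$, $U$ and $\srank$ is at least as large for $\SSD^n_k$ as for $f$.
\end{definition}

We reduce from two kinds of problems. The first is \emph{inner product}, $\IP^N(a,b)=\sum_{i}a_ib_i \bmod 2$ for $a,b\in\{0,1\}^N$.

\begin{theorem}[\cite{PS,For,CDNT}]\label{th:knownIP}
For every $f$ we have $U(f)=\log\srank(f)\pm O(1)$. Moreover, $\srank(\IP^N)\ge2^{N/2}$ and $Q(\IP^N)=\Omega(N)$.
\end{theorem}

The second kind is built from a Boolean function $F:\{0,1\}^N\to\{0,1\}$.

\begin{definition}[Lifted problem]
In the problem $F^*$, Alice holds bits $a_{t,1},a_{t,2}$ and Bob holds a pair $(j_t,e_t)\in\{1,2\}\times\{0,1\}$ for each $t\in[N]$. They must compute $F(z)$, where $z_t=a_{t,j_t}\oplus e_t$.
\end{definition}

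\begin{definition}[Approximate degree and spectral sensitivity]
The \emph{approximate degree} $\adeg(F)$ is the least degree of a real polynomial that is within $1/3$ of $F$ on $\{0,1\}^N$. Let $A_F$ be the adjacency matrix of the graph on $\{0,1\}^N$ that joins $z$ and $z'$ when they differ in one coordinate and $F(z)\ne F(z')$. The \emph{spectral sensitivity} $\lambda(F)$ is the largest eigenvalue of $A_F$.
\end{definition}

\begin{theorem}[\cite{She,ABKRT}]\label{th:lift}
For all total Boolean functions $F$ and $G$,
\begin{enumerate}
\item $Q(F^*)\ge\Omega(\adeg(F))-O(1)$.
\item $\adeg(F)=\Omega(\lambda(F))$.
\item $\lambda(F\circ G)=\lambda(F)\lambda(G)$, where $F\circ G$ applies $F$ to copies of $G$ on disjoint variables.
\end{enumerate}
\end{theorem}

The first statement is Sherstov's pattern matrix theorem, applied to the $(2N,N,F)$-pattern matrix. The other two are from \cite{ABKRT}.

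\subsubsection{Learning Complexity}

\begin{definition}[Classifiers \cite{DR}]
The class $\HH^n_k$ of \emph{subsequence classifiers} consists of the functions $h_y=\SSD^n_k(\cdot,y)$ for $y\in\Sigma^k$. The class $\GG^n_k$ of \emph{supersequence classifiers} consists of the functions $\SSD^n_k(x,\cdot)$ for $x\in\Sigma^n$.
\end{definition}

The sign-rank of a class $\HH$ is that of the function $(x,h)\mapsto h(x)$. It is the least dimension of a feature map under which every $h\in\HH$ becomes a homogeneous halfspace.

\begin{definition}[Statistical queries]
A \emph{statistical query} of tolerance $\tau$ asks for the expectation of a $[0,1]$-valued function of a labelled example, up to additive error $\tau$. We let $\SQ(\HH)$ be the largest $d$ for which some distribution and some $h_1,\dots,h_d\in\HH$ satisfy $|\mathbb E_x(-1)^{h_i(x)+h_j(x)}|\le d^{-3}$ for all $i\ne j$.
\end{definition}

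\begin{theorem}[\cite{BFJKMR}]\label{th:knownSQ}
Let $\SQ(\HH)\ge d$ with $d$ sufficiently large. Under some distribution, learning $\HH$ to error $1/4$ from statistical queries of tolerance $d^{-1/3}$ requires $\Omega(d^{1/3})$ queries.
\end{theorem}

\subsection{Summary of results}

Bob can always send his pattern, so $Q$ and $U$ are $O(k\log|\Sigma|)$. Our first result places an inner product of almost this size inside the binary problem.

\begin{theorem}\label{th:IP}
$\IP^N$ reduces to $\SSD^n_k$ for some $N\ge m\cdot 2^{-6\sqrt{\log m}}$. In particular, for $n\ge6k/5$,
\[
U(\SSD^n_k)=k^{1-o(1)}.
\]
\end{theorem}

\begin{proof}[Proof Idea]
Strings of length $O(w\ell)$ can simulate $\ell$ nondecreasing updates to a counter with $w$ values. To compute the parity of $K$ bits, add them to the counter, round up to an even number, and subtract them again. This works on top of any even value already in the counter, so it can be nested. Each level of nesting costs only a constant factor in the range and in the number of updates per bit.
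\end{proof}

For quantum protocols, a different construction reduces the loss to a polylogarithmic factor.

\begin{theorem}\label{th:Q}
$Q(\SSD^n_k)=\Omega(m/\log^{3/2}m)$.
\end{theorem}

\begin{proof}[Proof Idea]
Distinguishing a sum equal to $0$ from a sum equal to $1$ is hard because every term matters. We need this to remain true when all partial sums are small. We choose the terms so that their sums over certain dyadic intervals are independent and of size $O(\sqrt{\log N})$. Raising one term affects only $\log N$ of these sums, so the new sequence still looks typical.
\end{proof}

If the text may be longer, each additional letter improves both bounds.

\begin{theorem}\label{th:fixed}
Fix an alphabet of size $\sigma\ge2$ and let $n\ge k^2$. With constants depending on $\sigma$,
\begin{enumerate}
\item $\IP^N$ reduces to $\SSD^n_k$ for some $N\ge k\cdot2^{-O((\log k)^{1/\sigma})}$.
\item $Q(\SSD^n_k)=\Omega\big(k/(\log^{(\sigma-1)}k)^{3/2}\big)$.
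\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:large}
Let $|\Sigma|\ge\log^2k$ and $n\ge k^3|\Sigma|$. Then $\IP^N$ reduces to $\SSD^n_k$ for some $N=\Omega(k\log|\Sigma|)$. Hence $Q(\SSD^n_k)$ and $U(\SSD^n_k)$ are both $\Theta(k\log|\Sigma|)$.
\end{theorem}

\begin{proof}[Proof Idea]
A fresh separator lets one letter of the pattern skip an entire subproblem in the text. Then only Alice has to repeat her data, and induction on the alphabet gives Theorem \ref{th:fixed}. With $\log^2k$ letters, she can tabulate the answers for all possible blocks of Bob's input, and one level of counting gives Theorem \ref{th:large}.
\end{proof}

Finally, the reductions determine the two learning parameters on the exponential scale.

\begin{theorem}\label{th:learn}
For binary strings with $n\ge6k/5$, both $\srank(\HH^n_k)$ and $\SQ(\HH^n_k)$ are $2^{k^{1-o(1)}}$. Under the hypotheses of Theorem \ref{th:large}, both are $|\Sigma|^{\Theta(k)}$.
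\end{theorem}

\subsection{Related work}

\subsubsection{Computing with subsequences}
Angluin, Aspnes, Eisenstat and Kontorovich \cite{AAEK} studied subsequence classifiers under the name \emph{shuffle ideals}. They gave an efficient statistical query algorithm for the uniform distribution, and Chen \cite{Che} treated other restricted distributions. The paper \cite{AAEK} also proves cryptographic hardness by simulating constant-depth threshold formulas, with polynomial overhead and an alphabet that grows with the depth. It counts with fresh separators, letting a subpattern consume one segment of the text or two. We use this device for Theorems \ref{th:fixed} and \ref{th:large}. The lookup table in the latter proof is in the spirit of the sketching lower bounds of Bringmann and Chaudhury \cite{BC}.

Lohrey \cite{Loh} recently proved that binary subsequence containment is $\mathsf{NC}^1$-hard, and $\mathsf{PSPACE}$-complete for compressed strings. He encodes a nondecreasing map as a binary word that applies the map to an offset of the greedy scan, against a fixed periodic pattern. The middle part of the gadget in Proposition \ref{prop:sim} is a variant of his encoding. We add a mechanism by which the pattern chooses the map.

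Simulating De Morgan formulas cannot give our bounds. A formula with $s$ leaves, each known to one player, has a quantum protocol of cost $O(\sqrt s\log s)$ \cite{Rei,BCW}. A simulation that spends a letter of the pattern on each leaf therefore stops near $\sqrt k$.

\subsubsection{Parity from monotone operations}
Our programs are a two-party version of monotone branching programs \cite{MZ} in which inputs may be read repeatedly. Computing parity by a tree of large monotone gates, with a constant loss at each level, is familiar from formula complexity; see \cite{Ser}. Erasing intermediate results by recomputing them goes back to Bennett \cite{Ben}. The point of Proposition \ref{prop:parity} is that all levels can share one small counter.

\subsubsection{Counters of bounded height}
Ambainis et al.\ \cite{Amb} proved that the Dyck language of height $O(dK)$ and length $O((2K)^d)$ needs $\Omega(K^d)$ quantum queries; see also \cite{BPS,LS}. At polylogarithmic height this is $N^{1-o(1)}$ for length $N$, with a loss larger than any power of $\log N$. Proposition \ref{prop:counter} gives a linear bound for a counter whose increments have fixed offsets. Its proof adapts the binary tree mechanism for private prefix sums \cite{DNPR,CSS}, with intervals indexed as in a Fenwick tree \cite{Fen}.

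\section{Communication complexity}

\subsection{Monotone programs}

\begin{definition}[Monotone program]
A \emph{monotone program} of width $w$ and length $\ell\ge1$ has a set $S$ of $w$ consecutive integers as its states, a start state $s_0\in S$ and a threshold $\theta\in S$. For each step $t\in[\ell]$, Alice's input determines two nondecreasing maps $g_{t,0},g_{t,1}:S\to S$, and Bob's input determines a bit $\beta_t$. The states evolve by $s_t=g_{t,\beta_t}(s_{t-1})$. The output is $1$ if and only if $s_\ell\le\theta$.
\end{definition}

Let $\clip_r(s)$ be the point of $[-r,r]$ nearest to $s$. We sometimes describe a program by nondecreasing maps on all of $\ZZ$. If every run stays in $[-r,r]$, then following each map by $\clip_r$ gives an equivalent program of width $2r+1$.

\begin{example}
Disjointness has a program of width two. Take $S=\{0,1\}$, $s_0=\theta=0$, $\beta_t=b_t$ and $g_{t,\beta}(s)=\max\{s,a_t\beta\}$.
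\end{example}

The following observation lets us ignore exact lengths. It holds over any alphabet, with two of the letters named $0$ and $1$.

\begin{lemma}\label{lem:pad}
Suppose that $f(a,b)=1$ if and only if $y(b)\preceq x(a)$. If all $y(b)$ have one common length less than $k$, and all $x(a)$ have length at most $n-k$, then $f$ reduces to $\SSD^n_k$.
\end{lemma}

\begin{proof}
Replace $y$ by $0^iy0$ and $x$ by $0^ix01^j$, where $i,j\ge0$ make the lengths $k$ and $n$. The trailing ones cannot be used, because the new pattern ends in $0$. Cancelling a common first or last letter does not affect containment.
\end{proof}

\begin{prop}\label{prop:sim}
If $f$ has a monotone program of width $w$ and length $\ell$, and $36w\ell\le m$, then $f$ reduces to $\SSD^n_k$.
\end{prop}

\begin{proof}
Take $S=[w]$ and put $W=w+1$. Call $L_j=(01)^j$ a \emph{ruler}. The scan is \emph{at mark $s$} of a ruler if the last letter it matched is the $s$th $1$ of that ruler. We represent state $s$ by mark $s$ of a copy of $L_W$.

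Consider a step with maps $g_0,g_1$ and bit $\beta$. Define $g:[2W]\to[2W]$ by
\[
g(s)=g_0(s),\qquad g(W+s)=W+g_1(s)\qquad(s\in[w]),
\]
together with $g(W)=W$ and $g(2W)=2W$. This map is nondecreasing. Hence there is a word $E_g$ with $2W$ zeros and $2W$ ones in which the $p$th zero is preceded by exactly $g(p)-1$ ones, for every $p$. Put $V_0=0^{2W}1$ and $V_1=01^{2W}$. Alice and Bob encode the step by
\[
X=0^W\,L_{2W}\,E_g\,L_{2W}\,1^W\,L_W,
\qquad
Y=V_\beta\;\,0^{2W}1^{2W+1}\;V_\beta .
\]
Suppose that the scan is at mark $s\in[w]$ of a ruler $L_W$ followed by $X$. Let $s'=g_\beta(s)$. We follow the three parts of $Y$.

\begin{enumerate}
\item If $\beta=0$, the zeros of $V_0$ use the $W-s$ zeros left in the ruler, then $0^W$, then $s$ zeros of the first $L_{2W}$. The final $1$ reaches mark $s$. If $\beta=1$, the initial $0$ of $V_1$ matches the very next letter, since $s<W$. The ones then use the $W-s$ ones left in the ruler and $W+s$ ones of $L_{2W}$. In both cases the scan is at mark $p=s+\beta W$.

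\item The block $0^{2W}$ uses the $2W-p$ zeros left in this ruler and ends at the $p$th zero of $E_g$. The next $1$ matches the $g(p)$th one of $E_g$. The other $2W$ ones use the $2W-g(p)$ ones left in $E_g$ and reach mark $g(p)=s'+\beta W$ of the second $L_{2W}$.

\item If $\beta=0$, the zeros of $V_0$ use the $2W-s'$ zeros left in this ruler and $s'$ zeros of $L_W$. The final $1$ reaches mark $s'$. If $\beta=1$, the initial $0$ matches the very next letter, since $s'+W<2W$. The ones then use the $W-s'$ ones left in the ruler, then $1^W$, then $s'$ ones of $L_W$.
\end{enumerate}

So $Y$ takes the scan to mark $s'$ of the last ruler of $X$. Let $X_t,Y_t$ encode step $t$. The scan of $y=1^{s_0}Y_1\cdots Y_\ell$ in $L_WX_1\cdots X_\ell$ then ends at mark $s_\ell$ of the last ruler. Obtain $x$ by cutting this text just after mark $\theta$ of that ruler. Then $y\preceq x$ if and only if $s_\ell\le\theta$.

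Finally, $|x|\le2W+16W\ell\le36w\ell$ and $|y|=s_0+(8W+3)\ell<36w\ell$. Lemma \ref{lem:pad} completes the proof.
\end{proof}

\begin{remark}
Constant width is not enough for our theorems. The nondecreasing self-maps of a finite chain form an aperiodic monoid. The algorithm of \cite{AGS} for star-free languages, with the simulation of \cite{BCW}, therefore gives every constant-width program a quantum protocol of cost $\sqrt\ell\,(\log\ell)^{O(1)}$.
\end{remark}

\subsection{Inner product}

\begin{prop}\label{prop:parity}
For all integers $K\ge2$ and $d\ge1$, the problem $\IP^{K^d}$ has a monotone program of length at most $2(2K)^d$ and width at most $4K2^d$.
\end{prop}

\begin{proof}
Place the coordinates at the leaves of a complete $K$-ary tree of height $d$. For a node $v$, let $\pi_v\in\{0,1\}$ be the parity of $\sum a_ib_i$ over the leaves below $v$. For each node $v$ of height $j$ and each sign $\epsilon\in\{+1,-1\}$, we construct a sequence of steps $P_v^\epsilon$ with the following property:
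\begin{quote}
Started at any multiple $c$ of $2^j$, it ends at $c+\epsilon2^j\pi_v$, and it always stays within distance $(K+1)2^j$ of $c$.
\end{quote}

For the leaf $i$, use one step, with $\beta=b_i$ and $g_\beta(s)=s+\epsilon a_i\beta$.

Now let $v$ have height $j+1$ and children $v_1,\dots,v_K$. Put $u=2^j$ and $q=\sum_i\pi_{v_i}$, so that $\pi_v=q\bmod2$. A \emph{rounding step} rounds the state to a multiple of $2u$, upward if $\epsilon=+1$ and downward if $\epsilon=-1$. This is a nondecreasing map that depends on neither input. The sequence $P_v^\epsilon$ has four phases. We list each with the state it reaches when $P_v^\epsilon$ starts at a multiple $c$ of $2u$.
\begin{enumerate}
\item Run $P^{+1}_{v_1},\dots,P^{+1}_{v_K}$, reaching $c+uq$.
\item Round, reaching $c+uq+\epsilon u\pi_v$.
\item Run $P^{-1}_{v_1},\dots,P^{-1}_{v_K}$, reaching $c+\epsilon u\pi_v$.
\item Round, reaching $c+2\epsilon u\pi_v$.
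\end{enumerate}
Every child sequence starts at a multiple of $u$, so the induction hypothesis applies to it. Its starting state is within $(K+1)u$ of $c$, and so is the result of each rounding step. The whole run therefore stays within $2(K+1)u$ of $c$, as required.

The lengths satisfy $\ell_0=1$ and $\ell_{j+1}=2K\ell_j+2$. Thus $\ell_{j+1}+1\le2K(\ell_j+1)$, which gives $\ell_d\le2(2K)^d$. Run $P^{-1}_{\mathrm{root}}$ from state $0$ with threshold $-1$. Its output is $\pi_{\mathrm{root}}$, and its width is at most $2(K+1)2^d+1\le4K2^d$.
\end{proof}

\begin{table}[H]
\caption{The four phases for $K=4$, $u=1$, $c=0$ and $\epsilon=+1$. Each step is monotone in the state, but the result is not monotone in $q$.}
\begin{center}
\begin{tabular}{|l|ccccc|}
\hline
 & $q=0$ & $q=1$ & $q=2$ & $q=3$ & $q=4$\\ \hline
add & 0&1&2&3&4\\
round & 0&2&2&4&4\\
subtract & 0&1&0&1&0\\
round & 0&2&0&2&0\\ \hline
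\end{tabular}
\end{center}
\end{table}

\subsubsection{Proof of Theorem \ref{th:IP}}

\begin{proof}
Let $d=\lfloor\sqrt{\log m}\rfloor-2$, which we may assume is at least $5$, and let $K=2^d$. The program of Proposition \ref{prop:parity} satisfies
\[
36w\ell\le 288\cdot4^dK^{d+1}\le2^{d^2+3d+9}\le2^{(d+2)^2}\le m.
\]
By Proposition \ref{prop:sim}, $\IP^N$ reduces to $\SSD^n_k$ for $N=2^{d^2}$. Here $d^2\ge(\sqrt{\log m}-3)^2\ge\log m-6\sqrt{\log m}$. Theorem \ref{th:knownIP} now gives $U(\SSD^n_k)\ge N/2-O(1)$.
\end{proof}

\subsection{Quantum protocols}

For $c\in\ZZ^N$ and an integer $r\ge1$, define the \emph{counter function} $F_{c,r}:\{0,1\}^N\to\{0,1\}$ as follows. On input $z$, set
\[
s_0=0,\qquad s_t=\clip_r(s_{t-1}+c_t+z_t),
\]
and output $1$ if and only if $s_N\le0$.

\begin{prop}\label{prop:counter}
Let $N=2^h$ with $h\ge1$, and let $r=h\lceil\sqrt{3h}\,\rceil$. There is a vector $c\in\ZZ^N$ such that $\lambda(F_{c,r})\ge N/4$.
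\end{prop}

\begin{proof}
We first build a test vector on the lattice $\ZZ^N$ of all increment sequences, and then restrict it to one unit cube.

\medskip\noindent\emph{Intervals.}
For $t\in[N]$, let $I_t$ be the interval of integers that ends at $t$ and whose length is the largest power of two dividing $t$. In particular, $I_N=[N]$. For $\xi\in\ZZ^N$, write $\xi(I)=\sum_{i\in I}\xi_i$. We use three facts.
\begin{enumerate}
\item[(a)] The map $\xi\mapsto(\xi(I_t))_{t\in[N]}$ is a bijection of $\ZZ^N$, since its matrix is triangular with unit diagonal.
\item[(b)] For $t<N$, the prefix $[t]$ is a disjoint union of at most $h$ of the intervals $I_1,\dots,I_{N-1}$, one for each $1$ in the binary expansion of $t$.
\item[(c)] Each $i$ lies in at most $h$ of $I_1,\dots,I_{N-1}$. Indeed, these have $h$ possible lengths, and intervals of equal length are disjoint.
\end{enumerate}

\noindent\emph{A test vector on the lattice.}
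Let $B=\lceil\sqrt{3h}\,\rceil$. The function $j\mapsto\max\{B-|j|,0\}$ on $\ZZ$ has squared $\ell_2$-norm $(2B^3+B)/3$, and the squares of its consecutive differences sum to $2B$. Let $\phi$ be its normalization to a unit vector. Then
\[
\rho:=\sum_j\phi(j)\phi(j+1)=1-\frac12\sum_j\big(\phi(j+1)-\phi(j)\big)^2=1-\frac{3}{2B^2+1}\ge1-\frac1{2h}.
\]
For $e\in\{0,1\}$, define
\[
\psi_e(\xi)=\begin{cases}\prod_{t<N}\phi(\xi(I_t))&\text{if }\xi([N])=e,\\0&\text{otherwise.}\end{cases}
\]
By (a), $\psi_0$ and $\psi_1$ are nonnegative unit vectors with finite, disjoint supports. By (b), every $\xi$ in either support has all its partial sums in $[-r,r]$.

Let $\delta_i$ be the $i$th standard basis vector. Adding it to $\xi$ raises $\xi(I_t)$ by one if $i\in I_t$, and leaves it unchanged otherwise. In the coordinates of (a), the following sum factors, and (c) gives
\begin{equation}\label{eq:overlap}
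\sum_\xi\psi_0(\xi)\psi_1(\xi+\delta_i)=\rho^{|\{t<N\,:\,i\in I_t\}|}\ge\Big(1-\frac1{2h}\Big)^h\ge\frac12 .
\end{equation}

\noindent\emph{Restriction to a cube.}
Give the lattice edge $\{\xi,\xi+\delta_i\}$ the weight $\psi_0(\xi)\psi_1(\xi+\delta_i)$. By \eqref{eq:overlap}, the total weight is at least $N/2$. Choose $\omega\in\{0,1\}^N$ uniformly and partition $\ZZ^N$ into the cubes $c+\{0,1\}^N$ with $c\in\omega+2\ZZ^N$. The edge $\{\xi,\xi+\delta_i\}$ lies inside a cube exactly when $\xi_i\equiv\omega_i\pmod2$, which has probability $1/2$. Fix a partition in which the edges inside cubes have total weight at least $N/4$.

Let $\alpha_c$ be the weight of the edges inside the cube at $c$, and let $\mu_c$ be the sum of $\psi_0^2+\psi_1^2$ over that cube. We have $\sum_c\alpha_c\ge N/4$ and $\sum_c\mu_c=2$, and $\alpha_c=0$ whenever $\mu_c=0$. So some $c$ has $\mu_c>0$ and $\alpha_c/\mu_c\ge N/8$. Put $F=F_{c,r}$ and
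\[
v(z)=\psi_0(c+z)+\psi_1(c+z)\qquad(z\in\{0,1\}^N).
\]
If $\psi_e(c+z)>0$, then no clipping occurs on input $z$, so $s_N=e$ and $F(z)=1-e$. Every edge of positive weight in the cube therefore joins inputs on which $F$ differs. Since $v$ is nonnegative,
\[
\lambda(F)\ge\frac{v^{\mathsf T}A_Fv}{\|v\|^2}\ge\frac{2\alpha_c}{\mu_c}\ge\frac N4.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{th:Q}}

\begin{proof}
Let $F=F_{c,r}$ be as in Proposition \ref{prop:counter}. We give a monotone program for $F^*$ on the states $[-r,r]$, with start state and threshold $0$. For each $t\in[N]$ it has four steps, indexed by $(j,e)\in\{1,2\}\times\{0,1\}$. Bob's bit is $1$ exactly when $(j,e)=(j_t,e_t)$. Alice's maps are
\[
g_0(s)=s,\qquad g_1(s)=\clip_r\big(s+c_t+(a_{t,j}\oplus e)\big).
\]
Together these four steps perform the $t$th update of the counter.

The program has length $4N$ and width $O(\log^{3/2}N)$. By Proposition \ref{prop:sim}, $F^*$ reduces to $\SSD^n_k$ for a power of two $N=\Theta(m/\log^{3/2}m)$. Since $\lambda(F)\ge N/4$, Theorem \ref{th:lift} gives $Q(\SSD^n_k)=\Omega(N)$.
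\end{proof}

\subsection{Fixed alphabets}

We now allow a second kind of step. In a \emph{call} to a communication problem $f'$, the players derive $a'$ and $b'$ from their respective inputs. The state then decreases by $f'(a',b')$, unless it is already the least state. With one extra letter, the width of the program is added to the pattern length of a call instead of multiplying it.

\begin{prop}\label{prop:calls}
For each alphabet $\Sigma\supseteq\{0,1\}$ there is a constant $C$ with the following property. Suppose that $f$ has a monotone program of width $w$ and length $\ell$, with calls to problems that reduce to $\SSD^{T^2}_T$ over $\Sigma$. Let $\#$ be a new letter. Then $f$ reduces to $\SSD^n_k$ over $\Sigma\cup\{\#\}$ whenever
\[
k\ge C\ell(w+T)\qquad\text{and}\qquad n-k\ge C\ell wT^2.
\]
\end{prop}

\begin{proof}
Enlarge the state set from $[w]$ to $[2w+1]$, extending each map $g$ by $g(s)=g(w)$ for $s>w$. Replace each call by three steps:
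\begin{enumerate}
\item the ordinary step $s\mapsto2\min\{s,w\}$;
\item a special step that takes an even state $s$ to $s+1-f'(a',b')$;
\item the ordinary step $s\mapsto\max\{1,\lfloor(s-1)/2\rfloor\}$.
\end{enumerate}
On $[w]$, these have the same effect as the call. Encode the start state, the threshold and all ordinary steps as in Proposition \ref{prop:sim}, with $W=2w+2$ and with $\#$ in place of $1$. The rulers are now $L_j=(0\#)^j$.

For a special step, let $x'\in\Sigma^{T^2}$ and $y'\in\Sigma^T$ encode $a'$ and $b'$. Let $Z$ be a list of the letters of $\Sigma$ repeated $T$ times, so that $y'\preceq Z$. Encode the step by
\[
X=(x'\#Z\#)^W\,L_W,\qquad Y=\#^W\,y'\,\#^{2W}.
\]
From an even mark $s$ of the preceding ruler, $\#^W$ takes the scan to the $s$th $\#$ of $X$. This letter is followed by $x'\#Z$. If $y'\preceq x'$, the scan of $y'$ ends in this copy of $x'$. Otherwise it ends in $Z$, having skipped one $\#$. In both cases, $s+1-f'(a',b')$ of the $2W$ separators before $L_W$ have been passed. So $\#^{2W}$ takes the scan to mark $s+1-f'(a',b')$ of $L_W$.

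Each step adds $O(wT^2)$ letters to the text. It adds $O(w+T)$ letters to the pattern, and this number does not depend on the input. Lemma \ref{lem:pad} finishes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:fixed}}

\begin{proof}
Both parts are by induction on $\sigma$.

\medskip
For the first part, the case $\sigma=2$ is Theorem \ref{th:IP}. Assume the claim for $\sigma$ letters, and take $C$ from Proposition \ref{prop:calls}. Put $d=\lceil(\log k)^{1/(\sigma+1)}\rceil$, and let $K$ be the largest integer with $20C\cdot4^dK^{d+1}\le k$. Then
\[
K\to\infty,\qquad K=k^{o(1)},\qquad K^{d+1}\ge k2^{-O(d)},\qquad \log K\le(\log k)/d\le d^{\sigma}.
\]
By induction, $\IP^{M+1}$ reduces to $\SSD^{K^2}_K$ over $\sigma$ letters for some $M\ge K2^{-O(d)}$. Fixing the last coordinate shows that $\IP^M$ and $1-\IP^M$ do too.

In Proposition \ref{prop:parity}, let each leaf hold a block of $M$ coordinates. To subtract the inner product of a block, call $\IP^M$. To add it, add $1$ and then call $1-\IP^M$. The state moves by at most one during either operation, so the analysis is unchanged. We obtain a program for $\IP^{K^dM}$ with $\ell\le4(2K)^d$ and $w\le4K2^d$. It satisfies $C\ell(w+K)\le k$ and $C\ell wK^2\le kK^2\le n-k$, so Proposition \ref{prop:calls} applies with $T=K$. Since $K^dM\ge k2^{-O(d)}$, the claim holds for $\sigma+1$ letters.

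\medskip
For the second part, we show that some Boolean function $G$ has $\lambda(G)=\Omega(k/(\log^{(\sigma-1)}k)^{3/2})$ and has $G^*$ reducing to $\SSD^n_k$ over $\sigma$ letters. This suffices by Theorem \ref{th:lift}. The proof of Theorem \ref{th:Q} gives the case $\sigma=2$.

For the induction step, put $T=\lceil\log^2k\rceil$, and let $G$ be the function obtained for $\SSD^{T^2}_T$ over $\sigma$ letters. Let $F=F_{c,r}$ be the function on $N$ bits from Proposition \ref{prop:counter}, and put $H=F\circ(1-G)$. The problem $H^*$ has a program of length $2N$ on the states $[-r-1,r]$. For each $t$, it calls $G^*$ on the $t$th block and then applies $s\mapsto\clip_r(s+c_t+1)$.

For $N\le k$ the width is at most $T$. So Proposition \ref{prop:calls} applies for a power of two $N=\Theta(k/T)$. Negation does not change $\lambda$, and $\log^{(\sigma-1)}T=O(\log^{(\sigma)}k)$. Hence
\[
\lambda(H)=\lambda(F)\lambda(G)=\Omega\left(\frac{NT}{(\log^{(\sigma-1)}T)^{3/2}}\right)=\Omega\left(\frac{k}{(\log^{(\sigma)}k)^{3/2}}\right).\qedhere
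\]
\end{proof}

\subsection{Growing alphabets}

With enough letters, a text can act as an arbitrary lookup table. Write $u^R$ for the reversal of a word $u$.

\begin{lemma}\label{lem:table}
Let $\Gamma_1,\dots,\Gamma_D$ be disjoint alphabets of size $q\ge2$, and let $\diamond$ be a further letter. For every $A\subseteq\Gamma_1\times\dots\times\Gamma_D$ there is a word $X$ of length at most $5q^D-3$ such that, for all $u\in\Gamma_1\times\dots\times\Gamma_D$,
\begin{enumerate}
\item $u\diamond u^R\preceq X$ if and only if $u\in A$.
\item $u\diamond u^R\preceq XX$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u$ of length $D$, let $X_u$ be $\diamond$ if $u\in A$ and the empty word otherwise. For a prefix $u$ of length $j<D$, let $X_u$ be the concatenation of the words $\gamma X_{u\gamma}\gamma$ over $\gamma\in\Gamma_{j+1}$. Put $X=\diamond\,X_\varnothing$, where $\varnothing$ is the empty prefix. Then $|X|\le1+2(q+\dots+q^D)+q^D\le5q^D-3$.

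The letter $u_1$ occurs exactly twice in $X$, and its occurrences enclose $X_{u_1}$. Within that word, $u_2$ occurs exactly twice, and its occurrences enclose $X_{u_1u_2}$. Continuing in this way, $u\diamond u^R\preceq X$ if and only if $\diamond\preceq X_u$. This is the first statement. The same nesting shows that $u\preceq X$ and $\diamond\,u^R\preceq X$, which gives the second.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:large}}

\begin{proof}
Let $\sigma=|\Sigma|$, and set
\[
h=\lfloor\tfrac13\log\sigma\rfloor,\qquad q=2^h,\qquad p=\lceil(\log k)/h\rceil,\qquad D=2p+1.
\]
Then $k\le q^p\le kq$ and $q^D\le k^2\sigma$. Since $\sigma\ge\log^2k$ and $k$ is large, $Dq\le(2\sqrt\sigma+3)\sigma^{1/3}\le\sigma-3$. So $\Sigma$ has room for the letters of Lemma \ref{lem:table} and for two more, $\#$ and $\$$.

Let $K$ be the largest odd integer with $(8p+8)K\le k-2$, and put $N=Khp=\Omega(k\log\sigma)$. Split $a,b\in\{0,1\}^N$ into blocks $a^1,\dots,a^K$ and $b^1,\dots,b^K$ of $hp$ bits. Write $z_t=\IP^{hp}(a^t,b^t)$ and $z=\sum_tz_t$.

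Fix an injection $(t,v,e)\mapsto u(t,v,e)$ from $[K]\times\{0,1\}^{hp}\times\{0,1\}$ into $\Gamma_1\times\dots\times\Gamma_D$. Alice takes the word $X$ of Lemma \ref{lem:table} for
\[
A=\{u(t,v,e):\IP^{hp}(a^t,v)=e\}.
\]
She forms an infinite sequence of \emph{segments}, the odd-numbered ones equal to $X\#$ and the even-numbered ones equal to $X\#\$$. Her text $x$ consists of the first $3K$ segments. Bob sets $Y_{t,e}=u\diamond u^R\,\#$ with $u=u(t,b^t,e)$, and
\[
y=Y_{1,0}\cdots Y_{K,0}\;\$\;Y_{1,1}\cdots Y_{K,1}.
\]

Follow the scan of $y$ in the infinite text. By Lemma \ref{lem:table}, $Y_{t,e}$ advances it by one segment if $z_t=e$ and by two segments otherwise, and leaves it at a $\#$. After the first half of $y$, the scan is at the $\#$ of segment $K+z$. The letter $\$$ rounds the segment number up to an even number. The second half advances it by $2K-z$. So the scan ends in segment $3K+((K+z)\bmod2)$. As $K$ is odd, $y\preceq x$ if and only if $z$ is odd, that is, if and only if $\IP^N(a,b)=1$.

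We have $|y|=(8p+8)K+1<k$. Also $K\le k/16$, so $|x|\le15Kq^D\le\frac{15}{16}k^3\sigma\le n-k$. Lemma \ref{lem:pad} gives the reduction, and Theorem \ref{th:knownIP} gives the lower bounds on $Q$ and $U$. Sending $y$ matches them.
\end{proof}

\section{Sign-rank and statistical query dimension}

A reduction from inner product turns parities into subsequence classifiers. We record what this implies for learning.

\begin{lemma}\label{lem:learn}
If $\IP^N$ reduces to $\SSD^n_k$, then each of $\HH^n_k$ and $\GG^n_k$ has sign-rank at least $2^{N/2}$ and statistical query dimension at least $2^N$.
\end{lemma}

\begin{proof}
Both classes have the sign-rank of $\SSD^n_k$, so the first bound follows from Theorem \ref{th:knownIP}. For the second, draw $a\in\{0,1\}^N$ uniformly and use $x(a)$ as the example. For $b\ne b'$,
\[
\mathbb E_a(-1)^{h_{y(b)}(x(a))+h_{y(b')}(x(a))}=\mathbb E_a(-1)^{\IP^N(a,\,b\oplus b')}=0.
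\]
So $\HH^n_k$ contains $2^N$ pairwise uncorrelated classifiers. Exchanging the roles of $a$ and $b$ proves the same for $\GG^n_k$.
\end{proof}

\subsection{Proof of Theorem \ref{th:learn}}

\begin{proof}
The lower bounds follow from Lemma \ref{lem:learn} with Theorems \ref{th:IP} and \ref{th:large}. Neither parameter can exceed the number of classifiers, which is at most $|\Sigma|^k$.
\end{proof}

By \cite{DR}, $\Theta(k)$ labelled examples suffice to learn a binary subsequence classifier to constant error. Lemma \ref{lem:learn} and Theorem \ref{th:knownSQ} show that two standard approaches nevertheless need nearly exponential resources.

\begin{cor}
Let $n\ge6k/5$. There is a number $d\ge2^{k/2^{O(\sqrt{\log k})}}$ such that the following hold for binary subsequence classifiers, and also for binary supersequence classifiers.
\begin{enumerate}
\item Every feature map that makes all the classifiers linear has dimension at least $d$.
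\item Under some distribution, learning to error $1/4$ from statistical queries of tolerance $1/d$ requires $\Omega(d)$ queries.
\end{enumerate}
\end{cor}

\section{Future directions}

Over a fixed alphabet, we do not know whether $Q(\SSD^n_k)$ or $U(\SSD^n_k)$ is $\Omega(k)$. Both would follow from a reduction from $\IP^N$ with patterns of length $O(N)$. Theorem \ref{th:fixed} suggests the other possibility, a small saving that shrinks with each new letter. Even a quantum protocol of cost $o(k)$ for binary strings would be interesting.

Two narrower questions concern the constructions. Must the product of width and length be $N2^{\Omega(\sqrt{\log N})}$ for every monotone program computing $\IP^N$? And do the improvements for larger alphabets survive when the text has length $O(k)$?

\end{document}
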